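\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\setlist[enumerate]{label=\textup{(\roman*)}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{How noisy can a counterexample to additivity of minimum output
$p$-R\'enyi entropy be? Sharp orders for all $p\ge0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many counterexamples to the additivity of minimum output entropies have all
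their outputs close to the maximally mixed state. In this work, we determine
how close these outputs can be. For large output dimension $k$, the least
output radius of a channel that is nonadditive with some partner is, up to
universal constant factors, $\max\{\sqrt p\,k^{-3/2},k^{-2}\}$ for
$0\le p\le1$, $k^{-3/2}$ for $1\le p\le2$, and $k^{-2+1/p}$ for
$2\le p\le\infty$. The radius may be measured in the operator norm or in the
Hilbert--Schmidt norm. The projection-induced channels of Leung, Lovitz,
Nechita, and Wu therefore have the optimal order for $3/4<p\le2$, and we reach
their radius for all $p>0$ with a single pair of channels. At the von Neumann
point, every channel with minimum output entropy at least
$\log k-1/(225k^2)$ is additive with every partner, and its classical capacity
equals its Holevo quantity. For fixed $0<p\le2$, we also show that the largest
violation by two channels with output dimension $k$ and minimum output entropy
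at least $\log k-\delta$ has order $k^2\delta^2$, when $\delta$ lies between a
large multiple of $k^{-2}$ and a small multiple of $k^{-1}$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}

Entangled inputs can lower the output entropy of a pair of very noisy quantum
channels, although they are useless when one channel is completely noisy. For
$0\le p\le\infty$, let $S_p$ be the $p$-R\'enyi entropy and let
$S_p^{\min}(\Phi):=\min_\rho S_p(\Phi(\rho))$. The additivity gap of two
finite-dimensional channels is
\begin{equation}
 \Delta_p(\Phi,\Psi)
 :=S_p^{\min}(\Phi)+S_p^{\min}(\Psi)-S_p^{\min}(\Phi\otimes\Psi)\ge0 .
\end{equation}
We call $\Phi$ \emph{strongly $p$-additive} if $\Delta_p(\Phi,\Psi)=0$ for
every $\Psi$, of any finite input and output dimensions. At $p=1$, the
vanishing of all gaps would be equivalent to the additivity of the Holevo
quantity $\chi$~\cite{Shor2004}, whose regularization is the classical capacity.

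Positive gaps were found for $p>4.79$ by Werner and Holevo~\cite{WH}, for $p>1$
by Hayden and Winter~\cite{HW}, near $p=0$ by Cubitt, Harrow, Leung, Montanaro,
and Winter~\cite{CHLMW}, and at $p=1$ by Hastings~\cite{Hastings}. Leung,
Lovitz, Nechita, and Wu~\cite{LLNW} covered every $p>0$. There are now also
violations at all orders simultaneously~\cite{ZZCW}, unbounded gaps at
$p=1$~\cite{Wang,SG}, and examples on five qubits~\cite{Fang,CLW}.

The channels of~\cite{LLNW} are remarkably noisy. For a channel $\Phi$ with
output dimension $k$, define its \emph{output radius} in the Schatten $q$-norm
and its \emph{entropy deficit} by
\begin{equation}
 R_q(\Phi):=\max_\rho\Bigl\|\Phi(\rho)-\frac{I_k}k\Bigr\|_q,
 \qquad
 \delta_p(\Phi):=\log k-S_p^{\min}(\Phi).
\end{equation}
For $p>3/4$, the counterexamples of~\cite{LLNW} have $R_2$ of order $k^{-3/2}$,
and their deficit and gap have order $k^{-2}$. For $p\le3/4$, their proof passes
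to an antisymmetric power of degree $r\ge2$ of the output space. In terms of the
resulting output dimension $k$, the deficit then has order $k^{-2/r}$. We ask
how far these exponents can be improved by any construction.

Our main result answers this question at every order. Put
\begin{equation}\label{eq:threshold}
 \varrho_p(k):=
 \begin{cases}
  \max\{\sqrt p\,k^{-3/2},\,k^{-2}\},&0\le p\le1,\\
  k^{-3/2},&1\le p\le2,\\
  k^{-2+1/p},&2\le p\le\infty.
 \end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
There are universal constants $C$ and $k_0$ with the following properties.
\begin{enumerate}
\item For $p\in[0,\infty]$ and $k\ge2$, every channel $\Phi$ with output
dimension $k$ and $R_\infty(\Phi)\le\varrho_p(k)/7$ is strongly $p$-additive.
\item For $p\in[0,\infty]$ and $k\ge k_0$, there are channels $\Phi,\Psi$ with
output dimension $k$ such that $R_2(\Phi)\le C\varrho_p(k)$ and
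$\Delta_p(\Phi,\Psi)>0$.
\item For $k\ge k_0$, there are channels $\Phi,\Psi$ with output dimension $k$
such that $R_2(\Phi),R_2(\Psi)\le Ck^{-3/2}$ and $\Delta_p(\Phi,\Psi)>0$
simultaneously for all $p\in(0,\infty]$.
\end{enumerate}
\end{theorem}

Since $R_\infty\le R_q\le R_2$ for $q\ge2$, parts (i) and (ii) match in all
these norms. They constrain only the channel $\Phi$, and they place no
restriction on input dimensions. At the von Neumann point, we obtain a
sufficient condition for additivity in terms of the entropy alone.

\begin{corollary}\label{cor:capacity}
Let $\Phi$ have output dimension $k\ge2$. Suppose that
$S_1^{\min}(\Phi)\ge\log k-1/(225k^2)$ or, more generally, that
$R_\infty(\Phi)\le k^{-3/2}/7$. Then, for every channel $\Psi$,
\[
 \Delta_1(\Phi,\Psi)=0,\qquad \chi(\Phi\otimes\Psi)=\chi(\Phi)+\chi(\Psi).
\]
In particular, the classical capacity of $\Phi$ equals $\chi(\Phi)$.
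\end{corollary}

For fixed relative rank $t$, the limiting output body $\mathscr K_{k,t}$
of~\cite{LLNW} lies in a Hilbert--Schmidt ball of radius $O(k^{-3/2})$. Our
second result shows that, for $0<p\le2$, such a ball is present in every
counterexample. Define the symmetrized output set
\[
 \mathscr S(\Phi):=\conv\bigl\{\pm U\bigl(\Phi(\rho)-I_k/k\bigr)U^*:
 \rho\text{ a state},\ U\text{ unitary}\bigr\}.
\]

\begin{theorem}\label{thm:body}
Let $0<p\le2$, and let $\Phi$ be a channel with input dimension $n$ and output
dimension $k\ge2$ that is not strongly $p$-additive.
\begin{enumerate}
\item $\mathscr S(\Phi)$ contains every traceless Hermitian matrix $X$ with
$\|X\|_2\le\sqrt p\,k^{-3/2}/8$.
\item If $R_\infty(\Phi)\le1/(5k)$, then $n>p/\bigl(200kR_2(\Phi)^2\bigr)$.
\end{enumerate}
Thus $R_2(\Phi)=O(k^{-3/2})$ forces $n=\Omega(pk^2)$. For $1\le p\le2$ and all
large $k$, there are such channels with $R_2(\Phi)=O(k^{-3/2})$ and $n=O(k^2)$.
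\end{theorem}

For fixed $0<p\le2$, part (i) and Theorem~\ref{thm:main}(iii) give the order of
the least output radius in every unitarily invariant norm. In the trace norm,
for example, it is $1/k$.

Finally, we determine how fast the gap can grow above the threshold. Let
$\Gamma_p(k,\delta)$ be the supremum of $\Delta_p(\Phi,\Psi)$ over channels with
output dimension $k$ and $\delta_p(\Phi),\delta_p(\Psi)\le\delta$.

\begin{theorem}\label{thm:size}
Let $0<p\le2$, $\hat p:=\min\{p,1\}$, and $k\ge2$. Then
\begin{align}
 &\Gamma_p(k,\delta)=0
 &&\text{if }0\le\delta\le\frac{\hat p^2}{225k^2},\label{eq:size-zero}\\
 &\frac{k^2\delta^2}{2^{23}p}\le\Gamma_p(k,\delta)
   \le\frac{82k^2\delta^2}{\hat p^2}
 &&\text{if }\frac{2^{23}p}{k^2}\le\delta\le\frac p{4k},\label{eq:size-middle}\\
 &\Gamma_p(k,\delta)\le\frac{16k\delta}{\hat p}
 &&\text{for every }\delta\ge0.\label{eq:size-all}
\end{align}
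\end{theorem}

In particular, for fixed $0<p\le2$ and large $k$, the largest ratio of the gap
to the larger of the two deficits has order $k$. We have not optimized the
constants. The proofs allow $C=5\cdot10^4$ and $k_0=2^{25}$ in
Theorem~\ref{thm:main}.

\subsection{Overview of the proof}

Let $\omega$ be an output of $\Phi\otimes\Psi$, with marginals $\tau$ and
$\sigma$, and write $\omega=\tau\otimes\sigma+Y$. The correlation term $Y$ can
lower the entropy. We compare this gain with the amount by which $\sigma$ fails
to be an optimal output of $\Psi$.

\subsubsection{Additivity from measurements on the input}
If the outputs of $\Phi$ lie in a small set, then every component of $Y$ can be
strongly amplified by measuring the \emph{input} of $\Phi$. The measurement
produces two outputs $\sigma+X$ and $\sigma-X$ of $\Psi$, where $X$ is a large
multiple of the component. Convexity then keeps $\sigma$ away from optimality.
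After summing over the components, the ratio of gain to loss is
$O(k^3R_\infty(\Phi)^2/p)$ for $0<p\le2$. For $p>2$, a few large eigenvalues of
$Y$ can dominate the gain, and this changes the exponent.

\subsubsection{Nonadditivity under dilution}
We start from two channels of radius $O(1/k)$ whose Bell output differs from
$I/k^2$ by a constant factor on a constant fraction of its eigenvalues. We
dilute each channel: we apply it with probability $\alpha$ and output $I_k/k$
otherwise. For fixed $0<p\le2$, the one-copy deficits become $O(\alpha^2/k)$,
whereas the two-copy deficit is $\Omega(\alpha^4)$. The violation thus survives
until $\alpha$ has order $k^{-1/2}$. For $p>2$, diluting only one of the
channels gives the smaller radius in~\eqref{eq:threshold}.

\subsubsection{Small orders via complementary projections}
For small $p$, we use the channels induced by a random projection $P$ and by
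$I-P$. A suitable joint output has a kernel, which lowers its entropy by at
least $k^{-2}$ at every order. If $P$ has relative rank $t\le1/2$ and $tk$ is
large, the one-copy deficits are $O(p/(tk^2))$. We may therefore take $t$ of
order $\max\{p,1/k\}$, and the channel induced by $I-P$ has radius
$O(\sqrt t\,k^{-3/2})$.

\subsection{Comparison with previous work}

Entanglement-breaking channels are strongly additive at $p=1$~\cite{Shor2002}
and for $p>1$~\cite{King}. In analogy with the separable ball of Gurvits and
Barnum~\cite{GB}, every channel with $R_\infty\le1/(k(k+1))$ is entanglement
breaking; see Lemma~\ref{lem:order}. Theorem~\ref{thm:main}(ii) at $p=\infty$
shows that this argument cannot go beyond the order $k^{-2}$. The radius in
Corollary~\ref{cor:capacity} is larger by a factor of order $\sqrt k$. Fukuda,
Nechita, and Wolf~\cite{FNW} studied what the output set implies about
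additivity, and showed that a polytopic output set does not guarantee it.

Strong additivity at $p=1$ has recently been proved for channels with a qubit
output or a qubit input; see~\cite{AF,ZW} and the references in~\cite{ZW}.
Closest in spirit is the work of Zhang and Fang~\cite{ZF} at the opposite end of
the noise scale. They prove strong additivity of the Holevo quantity near the
identity channel and bound the size of that neighborhood by counterexamples. The
idea of controlling output correlations through a measurement on one input goes
back to~\cite{Shor2002}; see also the criterion of Song and Fang~\cite{SF}. Our
comparison of entropies with their Hessians follows, at $p=1$, the method of Gao
and Rouz\'e~\cite{GR}. For $p>2$ we use the tracial joint spectral measures of
Hein\"avaara~\cite{Heinavaara}.

The matching examples are modifications of known constructions. The undiluted
pair in Section~\ref{sec:bell} is, up to the choice of a finite-dimensional
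model, the two-factor case of the construction of Zhen, Zhu, Chen, and
Wang~\cite{ZZCW}. The use of Haagerup's inequality in this context is due to
Collins~\cite{Collins} and, for products of free groups, to Collins and
Youn~\cite{CY}. That pair has radius $O(1/k)$, and a gap-to-deficit ratio of
order $k$ can be read off from the estimates of~\cite{ZZCW};
inequality~\eqref{eq:size-all} shows that this order is optimal. Orthogonal Choi
operators were introduced in~\cite{CHLMW}, and we control their outputs with the
limit theorem of~\cite{LLNW}. The examples with input dimension $O(k^2)$ are
dilutions of the channels of Aubrun, Szarek, and Werner~\cite{ASW}. To our
knowledge, the bounds valid for all channels, and their sharpness, are new.

Section~\ref{sec:prelim} fixes notation and states the auxiliary estimates.
Section~\ref{sec:additive} proves the additivity statements.
Sections~\ref{sec:bell} and~\ref{sec:projections} construct the
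counterexamples, and Section~\ref{sec:main-proof} completes the proofs of the
main results. The two appendices prove the auxiliary estimates.

\section{Preliminaries}\label{sec:prelim}

We write $\mb M_n$ for the complex $n\times n$ matrices, $\Phi^*$ for the
adjoint of a channel, $\overline\Phi$ for its complex conjugate, and
$\mc N_k(X):=\Tr(X)I_k/k$ for the completely depolarizing channel. The Bell
state is $\psi_n^+=n^{-1}|\Omega_n\rangle\langle\Omega_n|$, where
$|\Omega_n\rangle=\sum_i|i,i\rangle$. For Hermitian $G$, put
$\osc G:=\lambda_{\max}(G)-\lambda_{\min}(G)$. Thus $\osc\Phi^*(H)$ is the width
of the output set of $\Phi$ in the direction $H$. We use natural logarithms and
$S_p(\rho)=(1-p)^{-1}\log\Tr\rho^p$, extended to $p=0,1,\infty$ by limits.

\begin{lemma}[Comparison with complete depolarization]\label{lem:order}
Let $\Phi$ have output dimension $k$, and put $\varepsilon:=kR_\infty(\Phi)$.
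The two maps $(k+1)\varepsilon\,\mc N_k\pm(\Phi-\mc N_k)$ are completely
positive. If $(k+1)\varepsilon\le1$, then $\Phi$ is entanglement breaking.
\end{lemma}

\begin{proof}
For a unit vector $x\in\mb C^k$, put $G_x:=k\Phi^*(|x\rangle\langle x|)-I$, so
that $\|G_x\|_\infty\le\varepsilon$. Every traceless $Z$ equals
$k(k+1)\int\langle x|Z|x\rangle\,|x\rangle\langle x|\,dx$, where $dx$ is the
uniform probability measure. Hence, for real $c$,
\[
 c\,\mc N_k(\rho)\pm(\Phi-\mc N_k)(\rho)
 =\int\Tr\bigl[(cI\pm(k+1)G_x)\rho\bigr]\,|x\rangle\langle x|\,dx .
\]
For $c\ge(k+1)\varepsilon$, this is a completely positive measure-and-prepare
map. Take $c=(k+1)\varepsilon$ for the first claim and $c=1$ for the second.
\end{proof}

Fix $0<p<\infty$. Let $f(x)=x^p/(p(p-1))$ for $p\ne1$ and $f(x)=x\log x$ for
$p=1$, so that $f''(x)=x^{p-2}$, and put $F(A):=\Tr f(A)$. On states, $F$ is a
strictly decreasing function of $S_p$. For $A>0$ with eigenvalues $a_i$ and
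Hermitian $X$, the Hessian of $F$ is given in an eigenbasis of $A$ by
\begin{equation}\label{eq:hessian}
 Q_A(X):=\frac{d^2}{dv^2}F(A+vX)\Big|_{v=0}
 =\sum_{i,j}|X_{ij}|^2\int_0^1\bigl(ua_i+(1-u)a_j\bigr)^{p-2}\,du .
\end{equation}
If $A+X\ge0$, the Taylor remainder is
\begin{equation}\label{eq:remainder}
 B_A(X):=F(A+X)-F(A)-\Tr[f'(A)X]=\int_0^1(1-v)\,Q_{A+vX}(X)\,dv\ge0 .
\end{equation}
The following lemma is proved in Appendix~\ref{app:trace}.

\begin{lemma}[Remainder estimates]\label{lem:remainder}
Let $A>0$ and $A+X\ge0$.
\begin{enumerate}
\item If $p\le2$, then $B_A(X)\le Q_A(X)/p$. If also $A+X\ge A/2$, then
$B_A(X)\le2Q_A(X)$.
\item If $p>2$ and $A+X\le hA$ with $h\ge1$, then
$B_A(X)\le\frac12h^{p-2}Q_A(X)$.
\item If $A-X\ge0$, then $Q_A(X)\le c_p\bigl(B_A(X)+B_A(-X)\bigr)$, where
$c_p=1$ for $p\le2$ and $c_p=2$ for $p>2$.
\end{enumerate}
\end{lemma}

If a state $\rho$ on $\mb C^D$ has eigenvalues $(1+x_i)/D$, we call $x$ its
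\emph{relative spectrum}. Since $\sum_ix_i=0$,
\begin{equation}\label{eq:deficit}
 \log D-S_p(\rho)=g_p\Bigl(\frac1D\sum_i\varphi_p(x_i)\Bigr),
\end{equation}
where, with the continuous interpretation at $p=1$,
\begin{equation}\label{eq:phi}
 \varphi_p(x):=\frac{(1+x)^p-1-px}{p(p-1)}
 =x^2\int_0^1(1-v)(1+vx)^{p-2}\,dv,
 \qquad
 g_p(u):=\frac{\log(1+p(p-1)u)}{p-1}.
\end{equation}
The function $\varphi_p$ is nonnegative, and $g_p$ is strictly increasing with
$g_p(0)=0$. The next lemma is proved in Appendix~\ref{app:entropy}.

\begin{lemma}[Entropy estimates]\label{lem:entropy}
\leavevmode
\begin{enumerate}
\item For $0<p\le2$, we have $\varphi_p(x)\le2x^2$ if $x\ge-1/2$, and
$\varphi_p(x)\ge x^2/2$ if $-1\le x\le0$. Moreover, $p/2\le g_p'\le2p$ on
$[0,1/4]$.
\item For $2\le p<\infty$, every relative spectrum $x$ satisfies
$\sum_i\varphi_p(x_i)\le\varphi_p(\|x\|_2)$. Moreover,
$h^p\le p(p-1)\varphi_p(h)\le(1+h)^p$ for $h\ge0$.
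\item If two states on $\mb C^k$ have relative spectra of Euclidean norm at most
$a\le1/4$, then the relative spectrum $y$ of their tensor product satisfies
$y_i\ge-1/2$ and $\|y\|_2^2\le3ka^2$.
\item If $0<p\le2$ and $\Phi$ has output dimension $k$, then
$kR_2(\Phi)\le2\sqrt s+s$ for $s=k\delta_p(\Phi)/\hat p$.
\end{enumerate}
\end{lemma}

\section{Output states of a product channel with one noisy factor}
\label{sec:additive}

Throughout this section, $\Phi:\mb M_n\to\mb M_k$ and $\Psi$ are channels,
$k\ge2$, and $\xi$ is an arbitrary joint input state. Put
\[
 \varepsilon:=kR_\infty(\Phi),\qquad
 \omega:=(\Phi\otimes\Psi)(\xi),\qquad
 \tau:=\Tr_2\omega,\qquad \sigma:=\Tr_1\omega,\qquad
 Y:=\omega-\tau\otimes\sigma .
\]
Both partial traces of $Y$ vanish. For Hermitian $H\in\mb M_k$, let
$Y_H:=\Tr_1[(H\otimes I)Y]$. We compare these components with the symmetric
convex set
\[
 \mathscr X:=\{X:\ \sigma+X\text{ and }\sigma-X\text{ are both output states of }\Psi\}.
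\]

\begin{lemma}[Amplification of correlations]\label{lem:steering}
For $G\in\mb M_n$, define
\[
 L(G):=\Psi\bigl(\Tr_1[(G\otimes I)\xi]\bigr)-\Tr[(G\otimes I)\xi]\,\sigma .
\]
If $G$ is Hermitian, then $L(G)\in(\osc G)\,\mathscr X$. Moreover,
$Y_H=L(\Phi^*(H))$.
\end{lemma}

\begin{proof}
Since $L(I)=0$, we may assume that $\osc G>0$. The Hermitian matrix
$E:=(G-\Tr[(G\otimes I)\xi]\,I)/\osc G$ is a contraction with
$\Tr[(E\otimes I)\xi]=0$. Hence $\Tr_1[((I\pm E)\otimes I)\xi]$ are states.
Their images under $\Psi$ are $\sigma\pm L(G)/\osc G$. The last claim follows
from the definition of the adjoint.
\end{proof}

The elements of $\mathscr X$ are supported in the support of $\sigma$, and so is
the second tensor factor of $\omega$. We restrict these operators to that
support, so that $\sigma>0$.

Fix $0<p<\infty$. Let $\sigma_*$ be an output of $\Psi$ of minimum entropy, and
put
\[
 m:=F(\sigma_*)-F(\sigma)\ge0 .
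\]
For $X\in\mathscr X$, we have $\pm\Tr[f'(\sigma)X]+B_\sigma(\pm X)\le m$. Since
the remainders are nonnegative,
\begin{equation}\label{eq:margin}
 |\Tr[f'(\sigma)X]|\le m,\qquad
 B_\sigma(X)+B_\sigma(-X)\le2m,\qquad
 Q_\sigma(X)\le2c_pm .
\end{equation}
The last inequality follows from the second by Lemma~\ref{lem:remainder}(iii).

\begin{lemma}[A criterion for additivity]\label{lem:criterion}
Suppose that $\varepsilon\le1/5$. If
\begin{equation}\label{eq:criterion}
 B_{\tau\otimes\sigma}(Y)\le\tfrac12\Tr(\tau^p)\,m,
\end{equation}
then $S_p(\omega)\ge S_p(\tau)+S_p^{\min}(\Psi)$. For $p\le2$, condition
\eqref{eq:criterion} follows from
\begin{equation}\label{eq:criterion-Q}
 Q_{I\otimes\sigma}(Y)\le\frac{8\kappa}{25k}\,m,
\end{equation}
where one may take $\kappa=p$ in general, and $\kappa=1/2$ if
$\omega\ge\frac12\tau\otimes\sigma$.
\end{lemma}

\begin{proof}
Put $b:=4/(5k)$, so that $\tau\ge bI$. For $H\ge0$,
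\[
 \osc\Phi^*(H)\le\frac{2\varepsilon}k\Tr H\le\frac12\Tr(\tau H).
\]
Let $p\ne1$. Then $F(\tau\otimes\sigma)=\Tr(\tau^p)F(\sigma)$ and
$f'(\tau\otimes\sigma)=\tau^{p-1}\otimes f'(\sigma)$. Lemma~\ref{lem:steering}
and~\eqref{eq:margin}, applied with $H=\tau^{p-1}$, give
\[
 \Tr[f'(\tau\otimes\sigma)Y]=\Tr[f'(\sigma)Y_{\tau^{p-1}}]
 \le\tfrac12\Tr(\tau^p)\,m .
\]
Together with~\eqref{eq:criterion}, this yields
$F(\omega)\le\Tr(\tau^p)(F(\sigma)+m)=F(\tau\otimes\sigma_*)$. For $p=1$, the
linear term is zero because the partial traces of $Y$ vanish, and again
$F(\omega)\le F(\tau)+F(\sigma)+m=F(\tau\otimes\sigma_*)$. In both cases,
$S_p(\omega)\ge S_p(\tau\otimes\sigma_*)$.

Now let $p\le2$. Formula~\eqref{eq:hessian}, in a product eigenbasis, gives
$Q_{\tau\otimes\sigma}\le b^{p-2}Q_{I\otimes\sigma}$. By
Lemma~\ref{lem:remainder}(i) and~\eqref{eq:criterion-Q},
\[
 B_{\tau\otimes\sigma}(Y)\le\frac{b^{p-2}}\kappa\,Q_{I\otimes\sigma}(Y)
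 \le\tfrac12kb^pm\le\tfrac12\Tr(\tau^p)\,m.\qedhere
\]
\end{proof}

\begin{lemma}[Averaging over a unitary orbit]\label{lem:orbit}
Let $H\in\mb M_k$ be traceless and Hermitian with $\|H\|_2=1$. If
$\osc\Phi^*(UHU^*)\le W$ for every unitary $U$, then
\begin{equation}\label{eq:orbit}
 Q_{I\otimes\sigma}(Y)\le2c_p(k^2-1)W^2m .
\end{equation}
In particular,
\begin{equation}\label{eq:rank-one}
 Q_{I\otimes\sigma}(Y)\le12c_p\,\varepsilon^2m .
\end{equation}
\end{lemma}

\begin{proof}
Let $H_1,\ldots,H_{k^2-1}$ be an orthonormal basis of the traceless Hermitian
matrices. Since $Y_I=0$, we have $Y=\sum_aH_a\otimes Y_{H_a}$, and
\eqref{eq:hessian} gives
\begin{equation}\label{eq:parseval}
 Q_{I\otimes\sigma}(Y)=\sum_aQ_\sigma(Y_{H_a})
 =(k^2-1)\int Q_\sigma(Y_{UHU^*})\,dU .
\end{equation}
The second equality is Schur's lemma for the irreducible action of the unitary
group on the traceless Hermitian matrices. By Lemma~\ref{lem:steering}
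and~\eqref{eq:margin}, the integrand is at most $2c_pW^2m$.

For $H=(1-1/k)^{-1/2}(|1\rangle\langle1|-I_k/k)$, we may take
$W^2=4\varepsilon^2/(k(k-1))$. Then
$(k^2-1)W^2=4\varepsilon^2(k+1)/k\le6\varepsilon^2$, which
proves~\eqref{eq:rank-one}.
\end{proof}

\begin{theorem}\label{thm:additive}
Let $0\le p\le\infty$. If $R_\infty(\Phi)\le\varrho_p(k)/7$, then $\Phi$ is
strongly $p$-additive.
\end{theorem}

\begin{proof}
The hypothesis gives $\varepsilon\le1/7$. Tensoring the maps of
Lemma~\ref{lem:order} with $\Psi$, we obtain
\begin{equation}\label{eq:sandwich}
 \bigl(1-(k+1)\varepsilon\bigr)\frac{I_k}k\otimes\sigma
 \le\omega\le
 \bigl(1+(k+1)\varepsilon\bigr)\frac{I_k}k\otimes\sigma .
\end{equation}
We consider three ranges of $p$.

\medskip\noindent\textbf{Step 1: $1/k\le p\le2$.}
Here $\varepsilon^2\le p/(49k)$. Since $12/49<8/25$,
inequality~\eqref{eq:rank-one} implies~\eqref{eq:criterion-Q} with $\kappa=p$.

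\medskip\noindent\textbf{Step 2: $0\le p<1/k$.}
Here $\varepsilon\le1/(7k)$, so $(k+1)\varepsilon\le3/14$ and
$\tau\le\frac{15}{14}I_k/k$. Hence~\eqref{eq:sandwich} gives
$\omega\ge\frac12\tau\otimes\sigma$. For $p=0$, this already shows that
$\rank\omega\ge\rank\tau\cdot\rank\sigma$. For $p>0$, we have
$12\varepsilon^2\le12/(49k^2)\le4/(25k)$, so~\eqref{eq:criterion-Q} holds with
$\kappa=1/2$.

\medskip\noindent\textbf{Step 3: $2<p\le\infty$.}
If $(k+1)\varepsilon\le1$, then $\Phi$ is entanglement breaking, and King's
theorem~\cite{King} gives strong $p$-additivity for all $p>1$, including
$p=\infty$ by continuity. This case always occurs when $p=\infty$.

Suppose that $p<\infty$ and $(k+1)\varepsilon>1$. By~\eqref{eq:sandwich},
$\omega\le h\,\tau\otimes\sigma$, where
\[
 h:=\frac{1+(k+1)\varepsilon}{1-\varepsilon},\qquad
 (1+\varepsilon)h\le3(k+1)\varepsilon\le5k\varepsilon .
\]
Formula~\eqref{eq:hessian} gives
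$Q_{\tau\otimes\sigma}\le((1+\varepsilon)/k)^{p-2}Q_{I\otimes\sigma}$.
Therefore, by Lemma~\ref{lem:remainder}(ii) and~\eqref{eq:rank-one},
\[
 B_{\tau\otimes\sigma}(Y)
 \le\frac12(5k\varepsilon)^{p-2}k^{2-p}\cdot24\varepsilon^2m
 \le\frac12k^{1-p}m\cdot\frac{(5k\varepsilon)^p}k .
\]
Since $k\varepsilon\le k^{1/p}/7$ and $\Tr\tau^p\ge k^{1-p}$, this
proves~\eqref{eq:criterion}.

\medskip
In every case, $S_p(\omega)\ge S_p^{\min}(\Phi)+S_p^{\min}(\Psi)$ for all $\Psi$
and $\xi$.
\end{proof}

\section{Bell output of diluted channels}\label{sec:bell}

For unitaries $U_1,\ldots,U_k$ on $\mb C^n$, define the channel
\[
 \Theta_U(\rho):=\frac1k\sum_{a,b=1}^k\Tr(U_a\rho U_b^*)\,|a\rangle\langle b| .
\]
Let $\Theta_{U^T}$ be the channel built from the transposes. For
$\alpha,\beta\in(0,1]$, we study
\begin{equation}\label{eq:diluted}
 \Phi:=(1-\alpha)\mc N_k+\alpha\Theta_U,\qquad
 \Psi:=(1-\beta)\mc N_k+\beta\Theta_{U^T}.
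\end{equation}
The choice of unitaries below follows~\cite{ZZCW}. We include the argument in
the form that we need.

\begin{proposition}\label{prop:model}
For $k\ge8$ and $\alpha,\beta\in(0,1]$, the unitaries can be chosen so that
$R_2(\Phi)\le8\alpha/k$ and $R_2(\Psi)\le8\beta/k$, and so that the relative
spectrum of $(\Phi\otimes\Psi)(\psi_n^+)$ has
\begin{enumerate}
\item one entry that is at least $\alpha\beta k/2$, and
\item at least $k^2/4$ entries that are at most $-\alpha\beta/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: the group model.}
Let $\mb F$ be the free group on $x_1,\ldots,x_k$, with left regular
representation $\ell$. List its letters as $x_1,x_1^{-1},x_2,x_2^{-1},\ldots$.
Let $s_1,\ldots,s_k\in\mb F\times\mb F$ consist of the first $\lceil k/2\rceil$
letters of the first factor and the first $\lfloor k/2\rfloor$ letters of the
second.

Haagerup's inequality~\cite{Haagerup1979} states that
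$\|\sum_wc_w\ell(w)\|\le(j+1)\|c\|_2$ when $w$ ranges over the reduced words of
length $j$. We also use, for distinct letters $u$ and matrices $Z_u$,
\begin{equation}\label{eq:letters}
 \Bigl\|\sum_u\ell(u)\otimes Z_u\Bigr\|
 \le2\Bigl(\sum_u\|Z_u\|_\infty^2\Bigr)^{1/2}.
\end{equation}
Indeed, $\ell(u)=P_u\ell(u)+\ell(u)P_{u^{-1}}$, where $P_u$ projects onto the
reduced words starting with $u$. These projections are mutually orthogonal, so
each of the two resulting sums has norm at most $(\sum_u\|Z_u\|_\infty^2)^{1/2}$.

\medskip\noindent\textbf{Step 2: the output radius.}
Represent the generators of the $j$th factor by independent Haar unitaries on
$\mb C^{n_j}$, and let $U_a$ be the image of $s_a$ on
$\mb C^{n_1}\otimes\mb C^{n_2}$. By strong asymptotic
freeness~\cite[Theorem~1.4]{CM}, the normalized trace and the norm of every
$*$-polynomial in independent Haar unitaries converge almost surely to their
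values in the regular representation. Norm convergence also holds for fixed
matrix coefficients; see~\cite{CM,Male}.

For traceless Hermitian $H$, we have
$k\Theta_U^*(H)=\sum_{a\ne b}H_{ba}U_b^*U_a$. Split $H$ into four blocks
$H^{ij}$ according to the two factors. A diagonal block involves distinct
reduced words of length two, so the limiting norm of its contribution is at most
$3\|H^{ii}\|_2$. For an off-diagonal block, first let $n_1\to\infty$ with $n_2$
fixed and use~\eqref{eq:letters}. Then let $n_2\to\infty$ and use Haagerup's
inequality with $j=1$. This gives the bound $4\|H^{ij}\|_2$. By the
Cauchy--Schwarz inequality, almost surely,
\[
 \limsup_{n_2\to\infty}\ \limsup_{n_1\to\infty}\
 \|k\Theta_U^*(H)\|_\infty\le\sqrt{50}\,\|H\|_2 .
\]
The norms are Lipschitz in $H$ with a constant depending only on $k$, so a
finite net makes the bound uniform on the unit sphere. Thus
$R_2(\Theta_U)\le8/k$ if $n_2$, and then $n_1$, is sufficiently large.
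Transposes of independent Haar unitaries are again independent Haar unitaries,
so the same holds for $\Theta_{U^T}$. Dilution multiplies these radii by
$\alpha$ and $\beta$.

\medskip\noindent\textbf{Step 3: the Bell output.}
Since $(U_a\otimes U_{a'}^T)|\Omega_n\rangle=(U_aU_{a'}\otimes I)|\Omega_n\rangle$,
the matrix $k^2(\Theta_U\otimes\Theta_{U^T})(\psi_n^+)$ has entries
$n^{-1}\Tr[(U_bU_{b'})^*U_aU_{a'}]$. It converges to the matrix $M$ with
\[
 M_{(a,a'),(b,b')}=
 \begin{cases}1,&s_as_{a'}=s_bs_{b'},\\0,&\text{otherwise}.\end{cases}
\]
Likewise, $\Theta_U(I_n/n)$ and $\Theta_{U^T}(I_n/n)$ converge to $I_k/k$. Hence
\[
 k^2(\Phi\otimes\Psi)(\psi_n^+)\longrightarrow I+\alpha\beta(M-I).
\]
The matrix $M$ is a direct sum of all-ones blocks, one for each value of
$s_as_{a'}$. The identity element gives a block of size at least $k-2$. Letters
from different factors commute and give $\lfloor k^2/4\rfloor$ blocks of size
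two. Thus $M-I$ has an eigenvalue that is at least $k-3>k/2$. It also has the
eigenvalue $-1$ with multiplicity at least
$\lfloor k^2/4\rfloor+k-3\ge k^2/4$. Claims (i) and (ii) follow for large $n_1$
and $n_2$.
\end{proof}

\begin{proposition}[Dilution of both channels]\label{prop:both}
Suppose that $2^{15}/k\le\alpha^2\le2^{-10}$, and take $\beta=\alpha$ in
Proposition~\ref{prop:model}. Then $\Delta_p(\Phi,\Psi)>0$ for all
$p\in(0,\infty]$. For $0<p\le2$,
\begin{equation}\label{eq:both}
 \delta_p(\Phi),\,\delta_p(\Psi)\le\frac{256p\alpha^2}k,\qquad
 \Delta_p(\Phi,\Psi)\ge\frac{p\alpha^4}{128}.
\end{equation}
\end{proposition}

\begin{proof}
Let $x$ be the relative spectrum of the Bell output, and let $y$ be that of the
output of any product input. Lemma~\ref{lem:entropy}(iii), with
$a=8\alpha\le1/4$, gives $y_i\ge-1/2$ and $\|y\|_2^2\le192k\alpha^2$.

Let $p\le2$. Lemma~\ref{lem:entropy}(i) and Proposition~\ref{prop:model}(ii)
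give
\[
 \frac1{k^2}\sum_i\varphi_p(y_i)\le\frac{384\alpha^2}k\le\frac{\alpha^4}{64},
 \qquad
 \frac1{k^2}\sum_i\varphi_p(x_i)\ge\frac{\alpha^4}{32}.
\]
By~\eqref{eq:deficit}, the gap is at least
$g_p(\alpha^4/32)-g_p(\alpha^4/64)\ge p\alpha^4/128$. Each one-copy deficit is
at most $g_p(2a^2/k)\le256p\alpha^2/k$.

Let $p>2$. Since $k\alpha^2>768$, we have $\|y\|_2<k\alpha^2/2\le\max_ix_i$.
This settles $p=\infty$. For finite $p$, Lemma~\ref{lem:entropy}(ii) gives
$\sum_i\varphi_p(y_i)\le\varphi_p(\|y\|_2)<\sum_i\varphi_p(x_i)$, and
\eqref{eq:deficit} concludes the proof.
\end{proof}

\begin{proposition}[Dilution of one channel]\label{prop:one}
Let $2\le p\le\infty$ and $k\ge40000$. Take $\alpha=200k^{-1+1/p}$ and $\beta=1$
in Proposition~\ref{prop:model}. Then $R_2(\Phi)\le1600\varrho_p(k)$ and
$\Delta_p(\Phi,\Psi)>0$.
\end{proposition}

\begin{proof}
The bound on $R_2(\Phi)$ is immediate. Define $x$ and $y$ as in the preceding
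proof. Every one-copy relative spectrum $z$ has $\|z\|_2\le8$. For finite $p$,
Lemma~\ref{lem:entropy}(ii) gives $\sum_i(1+z_i)^p\le k+9^p$, and hence
\[
 \sum_i(1+y_i)^p\le(k+9^p)^2\le k^2+k\cdot81^p .
\]
On the other hand, $\max_ix_i\ge100k^{1/p}$, so the same lemma gives
$\sum_i(1+x_i)^p\ge k^2+k\cdot100^p$. For $p=\infty$, compare
$1+\max_iy_i\le81$ with $1+\max_ix_i\ge101$.
\end{proof}

\section{Complementary projections}\label{sec:projections}

We recall the channels of~\cite{LLNW}. For a projection $P$ on
$\mb C^n\otimes\mb C^k$ with $P_A:=\Tr_2P>0$, put
\[
 \Lambda_P(X):=\Tr_1[P(X^T\otimes I_k)],\qquad
 M_P:=(P_A^{-1/2})^T,\qquad
 \Phi_P(X):=\Lambda_P(M_PXM_P).
\]
Fix $k$, and let $P$ be Haar random with $\rank P/(nk)\to s\in(k^{-2},1)$ as
$n\to\infty$. By~\cite[Theorem~III.1]{LLNW}, almost surely, $\Phi_P$ is defined
for large $n$ and its output set converges in Hausdorff distance to a set
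$\mathscr K_{k,s}$. This set consists of the states with spectrum
$u/\sum_iu_i$, where
\begin{equation}\label{eq:body}
 u\in[0,1]^k,\qquad
 \sum_{i=1}^k\Bigl(\sqrt{s(1-u_i)}-\sqrt{(1-s)u_i}\Bigr)^2\le\frac1k .
\end{equation}

\begin{proposition}\label{prop:small}
Let $0\le p\le1/800$ and $k\ge800$. There are channels $\Phi,\Psi$ with output
dimension $k$ such that $R_2(\Phi)\le280\varrho_p(k)$ and
$\Delta_p(\Phi,\Psi)>0$.
\end{proposition}

\begin{proof}
Put $t:=400\max\{p,1/k\}\le1/2$. Let $P$ be Haar random with relative rank
tending to $t$, let $P':=\overline{I-P}$, and take $\Phi:=\Phi_{P'}$ and
$\Psi:=\Phi_P$. The projection $P'$ is Haar random with relative rank tending to
$1-t$.

\medskip\noindent\textbf{Step 1: one copy.}
Let $s\in\{t,1-t\}$, and let $u$ satisfy~\eqref{eq:body}. Write $s=\sin^2\theta$
and $u_i=\sin^2\theta_i$ with angles in $[0,\pi/2]$. The constraint reads
$\sum_i\sin^2(\theta_i-\theta)\le1/k$. We have
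\[
 u_i-s=\sin(\theta_i-\theta)\sin(\theta_i+\theta),\qquad
 |\sin(\theta_i+\theta)|\le\sin2\theta+k^{-1/2}\le3\sqrt t .
\]
Hence $\|u-s\mathbf 1\|_2\le3\sqrt{t/k}$. The mean $\bar u$ of the coordinates
is therefore at least $s-3\sqrt t/k\ge s/2$, and
\[
 \Bigl\|\frac u{k\bar u}-\frac{\mathbf 1}k\Bigr\|_2
 =\frac{\|u-\bar u\mathbf 1\|_2}{k\bar u}\le\frac{6\sqrt t}s\,k^{-3/2}.
\]
For large $n$, we can thus fix $P$ so that
\[
 R_2(\Phi)\le14\sqrt t\,k^{-3/2}=280\varrho_p(k),\qquad
 R_2(\Phi),\,R_2(\Psi)\le7t^{-1/2}k^{-3/2}.
\]
All one-copy relative spectra have norm at most $7/\sqrt{tk}<1/2$. In
particular, all outputs have full rank, and both deficits vanish if $p=0$. For
$p>0$, Lemma~\ref{lem:entropy}(i) bounds each deficit by
$g_p(98/(tk^2))\le196p/(tk^2)$. In both cases,
\begin{equation}\label{eq:small-loss}
 \delta_p(\Phi)+\delta_p(\Psi)<k^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 2: two copies.}
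Use the pure input proportional to
$(M_{P'}^{-1}\otimes M_P^{-1})|\Omega_n\rangle$. Its output is proportional to
\[
 (\Lambda_{P'}\otimes\Lambda_P)(|\Omega_n\rangle\langle\Omega_n|)
 =\sum_{a,b=1}^nP'_{ab}\otimes P_{ab},
\]
where $P_{ab},P'_{ab}\in\mb M_k$ are the blocks of $P$ and $P'$. The expectation
of this operator in $|\Omega_k\rangle$ is
$\sum_{a,b}\Tr[(P'_{ab})^TP_{ab}]=\Tr[(I-P)P]=0$. The output therefore has rank
at most $k^2-1$, and
\[
 S_p^{\min}(\Phi\otimes\Psi)\le\log(k^2-1)\le2\log k-k^{-2}.
\]
Comparison with~\eqref{eq:small-loss} gives $\Delta_p(\Phi,\Psi)>0$.
\end{proof}

\section{Proof of the main results}\label{sec:main-proof}

We first combine the preceding sections to obtain the sharp radius. We then
treat the shape of the output set and the size of the gap.

\subsection{The output radius for all $p\ge0$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Theorem~\ref{thm:additive}. Let $k\ge2^{25}$.
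Proposition~\ref{prop:both} with $\alpha^2=2^{15}/k$ gives a pair with both
radii at most $1500k^{-3/2}$, which proves (iii). The same pair proves (ii) for
$1/800\le p\le2$, because $\varrho_p(k)\ge k^{-3/2}/\sqrt{800}$ in this range.
Propositions~\ref{prop:one} and~\ref{prop:small} cover the remaining orders.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
For $0<p\le2$, Lemma~\ref{lem:entropy}(iv) gives
\begin{equation}\label{eq:deficit-to-radius}
 \delta_p(\Phi)\le\frac{\hat p^2}{225k^2}
 \quad\Longrightarrow\quad
 R_\infty(\Phi)\le R_2(\Phi)\le\frac{31}{225}\sqrt{\hat p}\,k^{-3/2}
 \le\frac{\varrho_p(k)}7 .
\end{equation}
Thus the first hypothesis implies the second, and $\Delta_1(\Phi,\Psi)=0$ by
Theorem~\ref{thm:additive}.

For the Holevo quantity, we use
$\chi(\Phi)=\min_\zeta\max_\rho D(\Phi(\rho)\|\zeta)$, where $D$ is the relative
entropy~\cite{SW}. Let $\zeta$ and $\zeta'$ be minimizers for $\Phi$ and $\Psi$.
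In the notation of Section~\ref{sec:additive}, with $p=1$, put
$m':=\chi(\Psi)-D(\sigma\|\zeta')\ge0$. The functions $D(\cdot\|\zeta')$ and $F$
differ by a linear function, so $B_\sigma(X)+B_\sigma(-X)\le2m'$ for
$X\in\mathscr X$. This is the only property of $m$ used to
derive~\eqref{eq:criterion} in Step~1 of Theorem~\ref{thm:additive}. Hence
$D(\omega\|\tau\otimes\sigma)=B_{\tau\otimes\sigma}(Y)\le m'/2$, and
\[
 D(\omega\|\zeta\otimes\zeta')
 =D(\omega\|\tau\otimes\sigma)+D(\tau\|\zeta)+D(\sigma\|\zeta')
 \le\chi(\Phi)+\chi(\Psi).
\]
This proves $\chi(\Phi\otimes\Psi)\le\chi(\Phi)+\chi(\Psi)$. Product ensembles
give the reverse inequality. Taking tensor powers of $\Phi$ as partners gives
the statement on the capacity.
\end{proof}

The order of the radius is also sharp for the Holevo quantity. Indeed, add a
classical input that selects a Weyl conjugation of the output, as
in~\cite[Section~9]{Shor2004}. This preserves $k$ and $R_2$, and turns the
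deficits $\delta_1$ of both channels and of their product into Holevo
quantities.

\subsection{The smallest output body and its input dimension}

\begin{proof}[Proof of Theorem~\ref{thm:body}]
We use the notation of Section~\ref{sec:additive}. In Steps~1 and~2, we show
that failure of the conclusion implies~\eqref{eq:criterion-Q} with $\kappa=p$
for every $\Psi$ and $\xi$. By Lemma~\ref{lem:criterion}, $\Phi$ would then be
strongly $p$-additive.

\medskip\noindent\textbf{Step 1: the inscribed ball.}
Put $R:=\sqrt p\,k^{-3/2}/8$, and suppose that (i) fails. By separation and the
symmetries of $\mathscr S(\Phi)$, there is a traceless Hermitian $H$ with
$\|H\|_2=1$ such that
\begin{equation}\label{eq:slab}
 |\Tr[UHU^*\Phi(\rho)]|\le R
 \qquad\text{for all unitaries $U$ and states $\rho$}.
\end{equation}
Let $h_1\ge\cdots\ge h_k$ and $z_1\ge\cdots\ge z_k$ be the eigenvalues of $H$
and of $\Phi(\rho)-I_k/k$. Apply~\eqref{eq:slab} once with the eigenbases
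aligned, and once with $h_1$ and $h_k$ exchanged. Subtraction gives
$(h_1-h_k)(z_1-z_k)\le2R$. The numbers $h_i$ have mean zero and variance $1/k$,
so $h_1-h_k\ge2/\sqrt k$. Since $z_1\ge0\ge z_k$, it follows that
\[
 \varepsilon\le Rk^{3/2}=\sqrt p/8\le1/5 .
\]
Now~\eqref{eq:orbit}, with $W=2R$, gives
$Q_{I\otimes\sigma}(Y)\le8k^2R^2m=pm/(8k)$, which
implies~\eqref{eq:criterion-Q}.

\medskip\noindent\textbf{Step 2: lower bound on the input dimension.}
The right-hand side of~\eqref{eq:hessian} extends $Q_\sigma$ to the square of a
Hilbert norm on complex matrices. It satisfies
$Q_\sigma(X+\mathrm iX')=Q_\sigma(X)+Q_\sigma(X')$ for Hermitian $X,X'$. By
Lemma~\ref{lem:steering} and~\eqref{eq:margin}, the map $L$ from
$(\mb M_n,\|\cdot\|_\infty)$ to this Hilbert space has $\|L\|^2\le16m$.

The noncommutative little Grothendieck inequality~\cite{Pisier,Haagerup1985}
states that such a map admits states $\phi_1,\phi_2$ on $\mb M_n$ with
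$\|L(G)\|^2\le\|L\|^2(\phi_1(G^*G)+\phi_2(GG^*))$ for all $G$. Put
$A_a:=\Phi^*(H_a)$. Then~\eqref{eq:parseval} gives
\[
 Q_{I\otimes\sigma}(Y)\le32m\Bigl\|\sum_aA_a^2\Bigr\|_\infty .
\]
For real coefficients $c_a$, we have
$\|\sum_ac_aA_a\|_\infty\le R_2(\Phi)\|c\|_2$. Taking real and imaginary parts,
we get $\sum_a|\langle e|A_a|v\rangle|^2\le2R_2(\Phi)^2$ for unit vectors $e,v$.
Summing over an orthonormal basis of vectors $e$ gives
$\|\sum_aA_a^2\|_\infty\le2nR_2(\Phi)^2$. Hence
$Q_{I\otimes\sigma}(Y)\le64nR_2(\Phi)^2m$. This implies~\eqref{eq:criterion-Q}
whenever $nR_2(\Phi)^2\le p/(200k)$, and (ii) follows.

\medskip\noindent\textbf{Step 3: attainment for $1\le p\le2$.}
By the main theorem of~\cite{ASW}, there are constants $c_1,C_1>0$ with the
following property. For every large $k$, some channel $\Theta:\mb M_n\to\mb M_k$
with $n\le C_1k^2$ has environment dimension $d\le n/c_1$ and
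$R_2(\Theta)\le C_1/k$. The Bell-state estimate of Hayden and Winter~\cite{HW}
gives
\[
 \Tr\bigl[\psi_k^+(\Theta\otimes\overline\Theta)(\psi_n^+)\bigr]
 \ge\frac n{kd}\ge\frac{c_1}k .
\]
Fix $\gamma>0$, and put $\Phi:=(1-\alpha)\mc N_k+\alpha\Theta$ with
$\alpha^2=\gamma/k$. Then $R_2(\Phi)\le C_1\sqrt\gamma\,k^{-3/2}$. A product
state with one maximally mixed factor has overlap $k^{-2}$ with $\psi_k^+$.
Thus, for large $k$, the relative spectrum $x$ of
$(\Phi\otimes\overline\Phi)(\psi_n^+)$ has an entry that is at least
$\alpha^2(c_1k-1)\ge c_1\gamma/2$. By~\eqref{eq:phi},
\[
 \sum_i\varphi_p(x_i)\ge\varphi_1(c_1\gamma/2),\qquad
 \varphi_1(h)=(1+h)\log(1+h)-h .
\]
For large $k$, Lemma~\ref{lem:entropy}(i) and (iii) show that the relative
spectrum $y$ of every product output satisfies
$\sum_i\varphi_p(y_i)\le6C_1^2\gamma$. Since $\varphi_1$ grows superlinearly, a
sufficiently large constant $\gamma$ gives $\Delta_p(\Phi,\overline\Phi)>0$.
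\end{proof}

\subsection{The largest gap at a given entropy deficit}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Equation~\eqref{eq:size-zero} follows from~\eqref{eq:deficit-to-radius} and
Theorem~\ref{thm:additive}. For the lower bound in~\eqref{eq:size-middle}, apply
Proposition~\ref{prop:both} with $\alpha^2=k\delta/(256p)$. Its hypothesis is
exactly the stated range of $\delta$.

For the upper bounds, let $\Phi,\Psi$ have output dimension $k$ and deficits at
most $\delta$. Put $s:=k\delta/\hat p$ and $a:=2\sqrt s+s$. By
Lemma~\ref{lem:entropy}(iv), $R_2(\Phi),R_2(\Psi)\le a/k$. For a joint output
$\omega=(\Phi\otimes\Psi)(\xi)$, consider the real matrix
\[
 T_{ij}:=\Tr[\omega(H_i\otimes H_j)]
 =\Tr\bigl[\xi\bigl(\Phi^*(H_i)\otimes\Psi^*(H_j)\bigr)\bigr],
\]
where $(H_i)$ is an orthonormal basis of the traceless Hermitian matrices.
Testing on real unit vectors gives $\|T\|_\infty\le a^2/k^2$, and hence
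$\|T\|_2^2\le a^4/k^2$. Therefore
\[
 k^2\Tr\omega^2
 =1+k\Bigl\|\tau-\frac{I_k}k\Bigr\|_2^2+k\Bigl\|\sigma-\frac{I_k}k\Bigr\|_2^2
  +k^2\|T\|_2^2
 \le1+\frac{2a^2}k+a^4 .
\]
Since $S_p\ge S_2$ for $p\le2$, we conclude that
\begin{equation}\label{eq:two-copy}
 \Delta_p(\Phi,\Psi)\le\delta_p(\Phi\otimes\Psi)
 \le\log\Bigl(1+\frac{2a^2}k+a^4\Bigr).
\end{equation}
In the range of~\eqref{eq:size-middle}, we have $18/k\le s\le1$ and $a^2\le9s$.
The right-hand side is then at most $18s/k+81s^2\le82s^2$. In general,
$1+a^2\le1+8s+2s^2\le(1+4s)^2$, so the right-hand side is at most
$2\log(1+a^2)\le16s$. This proves~\eqref{eq:size-all}.
\end{proof}

The bound~\eqref{eq:two-copy} concerns two channel uses. Above the threshold of
Theorem~\ref{thm:main}, we do not know whether bounds of the same order hold per
use for arbitrarily many uses.

\appendices

\section{Taylor remainders of trace functions}\label{app:trace}

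This appendix proves Lemma~\ref{lem:remainder}.

\subsection{Orders $0<p\le2$}

For $p=2$, we have $Q_A(X)=\Tr X^2=2B_A(X)$, and the claims are immediate. Let
$p<2$. For $a,b>0$,
\[
 \int_0^\infty\frac{s^{p-1}\,ds}{(a+s)(b+s)}
 =\int_0^1\!\!\int_0^\infty\frac{s^{p-1}\,ds\,du}{(ua+(1-u)b+s)^2}
 =K_p\int_0^1\bigl(ua+(1-u)b\bigr)^{p-2}du,
\]
where $K_p:=\int_0^\infty s^{p-1}(1+s)^{-2}ds<\infty$. Thus~\eqref{eq:hessian}
becomes
\begin{equation}\label{eq:resolvent}
 Q_A(X)=\frac1{K_p}\int_0^\infty s^{p-1}
 \Tr\bigl[(A+s)^{-1}X(A+s)^{-1}X\bigr]\,ds .
\end{equation}
Inversion reverses the operator order, and $\Tr[RXRX]$ is increasing in $R\ge0$.
Together with homogeneity, this gives
\[
 A'\ge cA>0\quad\Longrightarrow\quad Q_{A'}(X)\le c^{p-2}Q_A(X).
\]
Since $A+vX\ge(1-v)A$, formula~\eqref{eq:remainder} yields
$B_A(X)\le Q_A(X)\int_0^1(1-v)^{p-1}dv=Q_A(X)/p$. If $A+X\ge A/2$, then
$A+vX\ge A/2$ for $v\in[0,1]$, and $B_A(X)\le2^{1-p}Q_A(X)\le2Q_A(X)$. This
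proves (i).

Let $z_j$ be the eigenvalues of $(A+s)^{-1/2}X(A+s)^{-1/2}$. With $A+vX$ in
place of $A$, the trace in~\eqref{eq:resolvent} equals
$\sum_jz_j^2/(1+vz_j)^2$, which is convex in $v$. Hence
$Q_{A+vX}(X)+Q_{A-vX}(X)\ge2Q_A(X)$. Integration against $(1-v)\,dv$ proves
(iii) with $c_p=1$.

\subsection{Orders $p>2$}

We use the following theorem of Hein\"avaara~\cite{Heinavaara}. For Hermitian
matrices $A$ and $X$, there is a positive measure $\mu$ on $\mb R^2$ such that
\begin{equation}\label{eq:tjsm}
 \Tr\widetilde g(uA+vX)=\int g(ua+vb)\,d\mu(a,b),\qquad
 \widetilde g(x):=\int_0^1g(xt)\,\frac{1-t}t\,dt,
\end{equation}
for all real $u,v$ and every measurable $g$ such that $g(t)/t$ is locally
integrable.

For $g(t)=\min\{t,0\}^2$, we have $\widetilde g=g/6$. Thus $uA+vX\ge0$ implies
$ua+vb\ge0$ almost everywhere. In particular, since $A>0$, we have $a\ge0$ and
$|b|\le ca$ almost everywhere for some constant $c$. For $g(t)=|t|^p$, we have
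$\widetilde g=g/(p(p+1))$. Hence $a^p$ is integrable, and we may differentiate
\eqref{eq:tjsm} twice under the integral sign. Whenever $A+vX>0$, this gives
\[
 Q_{A+vX}(X)=p(p+1)\int(a+vb)^{p-2}b^2\,d\mu(a,b).
\]

Under the hypothesis of (ii), we have $0\le a+vb\le ha$ almost everywhere for
$0\le v<1$. Thus $Q_{A+vX}(X)\le h^{p-2}Q_A(X)$. Under the hypothesis of (iii),
both $a+vb$ and $a-vb$ are nonnegative, and one of them is at least $a$. Thus
$Q_{A+vX}(X)+Q_{A-vX}(X)\ge Q_A(X)$. Substitution into~\eqref{eq:remainder}
proves (ii), and (iii) with $c_p=2$.

\section{Entropy estimates}\label{app:entropy}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
(i) Let $0<p\le2$ and $0\le v<1$. The factor $(1+vx)^{p-2}$ in~\eqref{eq:phi} is
at most $4$ when $x\ge-1/2$, and at least $1$ when $x\le0$. Moreover,
$g_p'(u)=p/(1+p(p-1)u)$, and the denominator lies in $[15/16,3/2]$ for
$0\le u\le1/4$.

(ii) For $p\ge2$, formula~\eqref{eq:phi} shows that $\varphi_p(x)/x^2$ is
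nondecreasing on $[-1,\infty)$. Since $x_i\le\|x\|_2$, summation gives the first
claim. Integrating $(1+h)^{p-1}\ge1+h^{p-1}$ gives $(1+h)^p-1-ph\ge h^p$. The
upper bound is immediate.

(iii) Let $z,z'$ be the two relative spectra. The numbers $1+y_{ij}$ equal
$(1+z_i)(1+z_j')\ge9/16$. Since $z$ and $z'$ have sum zero,
\[
 \|y\|_2^2=k\|z\|_2^2+k\|z'\|_2^2+\|z\|_2^2\|z'\|_2^2\le3ka^2 .
\]

(iv) Let $\lambda$ be the spectrum of an output $\rho$, let $x$ be its relative
spectrum, and let $\pi$ be the uniform distribution. Then $\log k-S_p(\rho)$ is
the classical R\'enyi divergence $D_p(\lambda\|\pi)$. It is nondecreasing in
$p$, and $D_p(\lambda\|\pi)=\frac p{1-p}D_{1-p}(\pi\|\lambda)$ for
$0<p<1$; see~\cite{vEH}. Since $D_{1/2}$ is symmetric, these facts give
\[
 D_p(\lambda\|\pi)\ge\hat p\,D_{1/2}(\lambda\|\pi)
 =-2\hat p\log\sum_i\sqrt{\lambda_i/k}
 \ge\hat p\sum_i\bigl(\sqrt{\lambda_i}-k^{-1/2}\bigr)^2 .
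\]
Hence the numbers $z_i:=\sqrt{k\lambda_i}-1$ satisfy $\|z\|_2^2\le s$. Since
$x_i=2z_i+z_i^2$, we obtain $k\|\rho-I_k/k\|_2=\|x\|_2\le2\sqrt s+s$.
\end{proof}

\end{document}
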